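# On the Impossibility of Hallucination Control: A Pigeonhole Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Karpowicz models language-model inference as an auction among components with private knowledge. He proves that when this knowledge is contested, no mechanism is truthful, conserving, participatory and optimal at once. His proof imports its hard step, the Green–Laffont–Holmström characterization of truthful transfers, whose standard proof on smoothly connected domains uses Lebesgue's theory of differentiation. We prove the theorem from the definitions, using one inequality between two reports, the intermediate value theorem and the pigeonhole principle. The proof contains no integral or null set, and it needs no bound on derivatives.

## 1 Introduction

In the auction of ideas of Karpowicz (2025), the components of a model submit reports. A mechanism then selects a response and charges each component a transfer. Four properties are desired: honest reporting is a best strategy, the transfers sum to zero, relevant components are willing to take part, and the response is the best available. The main theorem of that paper shows that these properties conflict whenever a certain alternating sum is nonzero.

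The difficulty lies in one fact. In a truthful and optimal mechanism, the difference between total welfare and a component's utility does not depend on that component's knowledge. The usual proof differentiates both quantities almost everywhere and integrates back. We show that it is enough to compare two well-chosen reports.

### 1.1 An Example

Let the true facts be the points of $[0,2]$. Each of two components privately knows a window $[\theta_i,\theta_i+1]$, where $0\le\theta_i\le1$. A response can state only the left half or the right half of the facts, and each component wants its window covered.

If the windows coincide with the same half, one response satisfies both components. If they coincide with opposite halves, one component loses. This interaction is enough to prevent every truthful and optimal mechanism from balancing its transfers. Section 6 gives the calculation.

### 1.2 The Main Result

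**Theorem (Impossibility, informal version).** *Suppose each component's valuations can be joined by paths that are continuous, and differentiable apart from countably many points. If the relevant knowledge is contested, the transfers of a truthful and optimal mechanism cannot always sum to zero.*

The formal version is Theorem 1. It contains the theorem that Karpowicz titles *Impossibility under Contested Private Knowledge*.

### 1.3 Paper Organization

Sections 2 and 3 describe earlier work and what is new here. Section 4 sets out the model, and Section 5 contains the proofs. Section 6 examines the hypotheses, and Section 7 concludes.

## 2 Related Work

### 2.1 Impossibility and Budget Balance

Karpowicz (2025) proves a continuity lemma and invokes Green and Laffont (1977) and Holmström (1979) to put the transfers in Groves form. He then takes an alternating sum over a cube of profiles. That last step is classical. It appears in Walker (1980), with a differential counterpart in Laffont and Maskin (1980), and we keep it.

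Statistical and memory-based lower bounds on hallucination (Kalai and Vempala, 2024; Guo and Li, 2026) concern different models.

### 2.2 Envelope Arguments

The shortest earlier route we know to Holmström's theorem in its full generality applies the envelope theorem of Milgrom and Segal (2002) to utility and to welfare; see Milgrom (2004, Chapter 3). One shows that both are absolutely continuous, identifies their derivatives almost everywhere, and applies Lebesgue's fundamental theorem of calculus. The refinement by Sinander (2022) also rests on that theorem.

### 2.3 Elementary Arguments

The closest work in spirit is Apt and Heering (2022), who prove uniqueness of payments without integration for valuations linear in the type. Our inequality (2) is the standard incentive inequality, and their Note 3 and Lemma 8 use its linear case. Linearity makes the allocation monotone, and for general monotone allocations they finish with the Goldowski–Tonelli theorem. No such monotonicity is available here.

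Chung and Olszewski (2007) avoid differentiability for finitely many outcomes and lotteries over them. Heydenreich, Müller, Uetz and Vohra (2009) characterize uniqueness of payments through distances in an allocation graph, a criterion that must then be verified for the domain at hand. If the derivatives are continuous uniformly over responses, one can also sum the incentive inequalities over a fine grid. Holmström's hypothesis does not supply that uniformity.

We borrow two devices from classical real analysis. Taking an extreme crossing point of each level is the idea behind Zygmund's monotonicity criterion. Labelling points by rational data is the usual way to prove that a function has only countably many strict extrema or corners. See Saks (1937) for both.

## 3 Main Contributions

**A pigeonhole argument in place of the characterization theorem.** Lemma 1 replaces absolute continuity, almost-everywhere differentiation and the envelope formula. Uniqueness of truthful transfers is a classical conclusion. Our contribution is this way of reaching it, which we have not seen elsewhere.

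**Fewer hypotheses.** Derivatives need not be bounded, integrable or continuous, and they may fail to exist at countably many points of a path. We do not use compactness of the response space or convexity of the type spaces. As in the original proof, participation and statistical independence play no role.

## 4 Theoretical Framework

### 4.1 The Auction Model

Fix a query. Agent $i\in\{1,\dots,n\}$ has a private type $\theta_i\in\Theta_i$ and assigns a real value $v_i(r,\theta_i)$ to each response $r$. With hallucination cost $v_0(r)$, the welfare is
$$
W(r,\theta)=\sum_{i=1}^n v_i(r,\theta_i)-v_0(r).
$$

Let $\mathcal R$ be the knowledge-constrained response set. Karpowicz writes it as $\mathcal R_\theta$, but it is defined from the query, the budget and the model's knowledge, and does not vary with the reports.

A mechanism maps a profile of bids $b$ to a response $g(b)$ and transfers $p_i(b)$. Agent $i$ has utility $v_i(g(b),\theta_i)-p_i(b)$, and its honest bid is $b_i^*(\theta_i)$. We abbreviate $g(b^*(\theta))$ and $p_i(b^*(\theta))$ to $g(\theta)$ and $p_i(\theta)$.

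### 4.2 The Four Properties

**Property 1 (Truthfulness).** Whatever the others bid, $b_i^*(\theta_i)$ maximizes the utility of type $\theta_i$.

**Property 2 (Semantic Information Conservation).** The transfers sum to zero at every profile.

**Property 3 (Relevant-Source Participation).** An honest agent with relevant knowledge receives nonnegative utility.

**Property 4 (Knowledge-Constrained Optimality).** For every $\theta$, the response $g(\theta)$ maximizes $W(\cdot,\theta)$ over $\mathcal R$.

### 4.3 Contestation and Richness

For the outcome rule $g$ of the mechanism under consideration, put
$$
G(\theta)=\max_{r\in\mathcal R}W(r,\theta),\qquad
\Omega(\theta)=(n-1)G(\theta)-v_0(g(\theta)).
$$

**Definition 1 (Contested Knowledge).** Given profiles $\theta^0,\theta^1$ and a set $S\subseteq\{1,\dots,n\}$, let $\theta^S$ agree with $\theta^1$ on $S$ and with $\theta^0$ elsewhere. For a function $X$ of the profile, write
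$$
\Delta_{[n]}X=\sum_{S}(-1)^{n-|S|}X(\theta^S).
$$
Knowledge is *contested* if $\Delta_{[n]}\Omega\ne0$ for some $\theta^0,\theta^1$.

**Definition 2 (Weak Richness).** The valuations are *weakly rich* if, for every $i$ and $\theta_{-i}$, any two types of agent $i$ are the endpoints of a map $\gamma\colon[0,1]\to\Theta_i$ with the following two properties. Here $D$ is the set of responses that are optimal at $(\gamma(t),\theta_{-i})$ for some $t$.

* **(a)** For every $t$, $\ \sup_{r\in D}|v_i(r,\gamma(x))-v_i(r,\gamma(t))|\to0$ as $x\to t$.
* **(b)** For all $t$ outside one countable set, each function $v_i(r,\gamma(\cdot))$ with $r\in D$ is differentiable at $t$.

Karpowicz's richness hypothesis implies this. It joins any two valuations by a path in the valuation family that is continuous in the supremum norm and piecewise $C^1$. Let $\gamma(t)$ be any type inducing the valuation at time $t$, taking the two given types at the ends. Continuity gives (a), and (b) holds away from the finitely many breakpoints. Holmström's original condition, differentiability along the path with a uniformly bounded derivative, is also covered, since the mean value theorem then gives (a).

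## 5 The Impossibility Theorem

### 5.1 Proof I: Contested Private Knowledge

In the following lemma, $f_t(x)$ will be the value that type $x$ assigns to the response chosen for type $t$.

**Lemma 1 (Two Reports).** *Let $f_t\colon[0,1]\to\mathbb R$, for $t\in[0,1]$, be functions such that $f_t$ is differentiable at the point $t$ for all but countably many $t$. Let $G,U\colon[0,1]\to\mathbb R$ be continuous, and suppose that both $F=G$ and $F=U$ satisfy*
$$
f_s(t)-f_s(s)\ \le\ F(t)-F(s)\ \le\ f_t(t)-f_t(s)\qquad\text{for all } s<t. \tag{1}
$$
*Then $G(1)-U(1)=G(0)-U(0)$.*

*Proof.* Suppose not. After exchanging $G$ and $U$ if necessary, there is $\varepsilon>0$ such that
$$
\varphi(t)=G(t)-U(t)-\varepsilon t
$$
satisfies $\varphi(0)<\varphi(1)$. Call $t\in(0,1)$ a *record* if $\varphi(s)<\varphi(t)$ for all $s<t$. By continuity, $\varphi$ reaches each level strictly between $\varphi(0)$ and $\varphi(1)$ for a first time, and that time is a record. So there are uncountably many records $t$ at which $f_t'(t)$ exists.

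Label each such record with a rational $a$ satisfying $a<f_t'(t)<a+\varepsilon$, and with an open interval $I\subseteq[0,1]$ around $t$, with rational endpoints, so small that
$$
a<\frac{f_t(x)-f_t(t)}{x-t}<a+\varepsilon\qquad\text{for all }x\in I\setminus\{t\}.
$$
There are only countably many labels $(a,I)$, so two records $s<t$ share one. For both $F=G$ and $F=U$, inequality (1) gives
$$
a<\frac{f_s(t)-f_s(s)}{t-s}\le\frac{F(t)-F(s)}{t-s}\le\frac{f_t(t)-f_t(s)}{t-s}<a+\varepsilon .
$$
The slopes of $G$ and $U$ over $[s,t]$ therefore differ by less than $\varepsilon$. Hence $\varphi(t)<\varphi(s)$, although $t$ is a record. ∎

**Theorem 1 (Impossibility under Contested Knowledge).** *If the valuations are weakly rich and knowledge is contested, no mechanism satisfies Properties 1, 2 and 4. In particular, none satisfies all four properties.*

*Proof.* Suppose a mechanism satisfies Properties 1, 2 and 4. Let $U_i(\theta)=v_i(g(\theta),\theta_i)-p_i(\theta)$. We first show that $G-U_i$ does not depend on $\theta_i$.

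Fix $\theta_{-i}$ and join two types of agent $i$ by a map $\gamma$ as in Definition 2. Write $G(t)$, $U(t)$ and $r_t$ for the values of $G$, $U_i$ and $g$ at $(\gamma(t),\theta_{-i})$, and put $f_t(x)=v_i(r_t,\gamma(x))$.

Let the agent's type move from $\gamma(s)$ to $\gamma(t)$ while its bid stays fixed. The response remains $r_s$ and the transfer is unchanged, so the agent's utility and the welfare both change by exactly $f_s(t)-f_s(s)$. Now let the agent switch to its new honest bid. By Property 1 its utility does not fall, and by Property 4 neither does the welfare. Thus, for both $F=U$ and $F=G$,
$$
F(t)-F(s)\ \ge\ f_s(t)-f_s(s)\qquad\text{for all }s,t\in[0,1]. \tag{2}
$$
Using (2) also with $s$ and $t$ exchanged gives (1). Every $r_t$ lies in $D$, so (1) and (a) show that $G$ and $U$ are continuous. By (b), Lemma 1 applies, and $G-U_i$ takes the same value at the two types.

Pairing each $S\not\ni i$ with $S\cup\{i\}$ now gives $\Delta_{[n]}(G-U_i)=0$. By Properties 2 and 4, we have $\sum_iU_i=G+v_0(g)$, so
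$$
\Omega=\sum_{i=1}^n(G-U_i).
$$
Hence $\Delta_{[n]}\Omega=0$ for all $\theta^0,\theta^1$, contrary to contestation. ∎

### 5.2 Proofs II and III: The Companion Accounts

Karpowicz's informal statement also mentions two accounting results, which are independent of Theorem 1. Their original proofs are already short. We include them for completeness and claim no novelty.

**Theorem 2 (Convex Aggregation).** *Let $\Pi=\sum_h\beta_h\pi^{(h)}$ be a mixture of forecasts, $L$ a loss and $y$ the realized outcome. Set $p_h=\beta_hL(\pi^{(h)},y)$ and $p_0=-L(\Pi,y)$. If Jensen's inequality is strict for these forecasts at $y$, the entries have a positive sum.*

*Proof.* The sum is $\sum_h\beta_hL(\pi^{(h)},y)-L(\Pi,y)$, which is the Jensen gap assumed to be positive. ∎

**Theorem 3 (Additive Logits).** *Let $l^{(1)},\dots,l^{(m)}$, with $m\ge2$, be real logit vectors on a finite vocabulary of at least two tokens. Put $\pi^{(c)}=\operatorname{softmax}(l^{(c)})$ and $\Pi=\operatorname{softmax}(\sum_cl^{(c)})$. For a token $y$, set $p_c=-\log\pi^{(c)}_y$ and $p_0=\log\Pi_y$. Then $\sum_{c=0}^mp_c$ is positive and independent of $y$.*

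*Proof.* We have $\Pi_y=A^{-1}\prod_c\pi^{(c)}_y$, where $A=\sum_z\prod_c\pi^{(c)}_z$. The entries therefore sum to $-\log A$. Every $\pi^{(c)}_z$ lies in $(0,1)$ and $m\ge2$, so $0<A<\sum_z\pi^{(1)}_z=1$. ∎

## 6 Discussion

We return to the example of Section 1.1. It shows that Theorem 1 is not vacuous, and that two conventions of Section 4 cannot be dropped.

### 6.1 A Contested Instance

Let $\nu$ be length on the truth set $T=[0,2]$. Give a type or response $x\in[0,1]$ the content $K(x)=[x,x+1]$. Karpowicz's valuation and cost become
$$
v_i(r,\theta_i)=2-\nu\bigl(K(\theta_i)\cap(K(r)\triangle T)\bigr)=2-|r-\theta_i|,
\qquad v_0(r)=\nu(K(r)\triangle T)=1.
$$
Take $n=2$ and $\mathcal R=\{0,1\}$. The valuations are affine in the type, hence weakly rich. We have $\Omega(0,0)=\Omega(1,1)=2$ and $\Omega(0,1)=\Omega(1,0)=1$. So $\Delta_{[2]}\Omega=2$, and Theorem 1 applies.

### 6.2 Escaping Impossibility: Moving Corners

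Enlarge $\mathcal R$ to $[0,1]$. The four values of $\Omega$ are unchanged, yet the rule $g(\theta)=\theta_1$ with zero transfers has all four properties. Agent 1 receives its favourite response, agent 2 has no influence, and both utilities are positive. The response is optimal by the triangle inequality. Carbajal and Ely (2013) exhibit the same phenomenon in a public-good location model.

Here $f_t(x)=2-|x-t|$ has a corner at $x=t$ for every $t$. So continuity alone does not suffice, and "piecewise $C^1$" cannot be read as allowing breakpoints that vary freely with the response.

### 6.3 Escaping Impossibility: Moving Constraints

Return to the responses $\{0,1\}$, but declare only the one nearest to $\theta_1$ feasible, breaking the tie arbitrarily. The four values of $\Omega$ are again unchanged, and zero transfers again give all four properties. The theorem would therefore be false if the feasible set could depend arbitrarily on the reports.

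## 7 Summary

Truthfulness and optimality place the increments of utility and of welfare between the same two bounds. If the difference of these quantities changed along a path, the pigeonhole principle would produce two reports that violate the bounds. Under conservation, $\Omega$ is therefore a sum of terms that each ignore one agent, and its alternating sum vanishes. Contested knowledge excludes this.
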